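\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{How late can a leader emerge in a hardmax transformer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

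\begin{document}

\begin{abstract}
The tokens of a pure-attention hardmax transformer form clusters determined by leaders, each of which emerges after finitely many layers. We show that the number of layers required can be a tower of exponentials. There are $4m+1$ tokens in $\Z^3$, with $O(m\log m)$ digits per entry, whose last leader emerges only after a tower of $m$ twos. Conversely, for step-sizes $\alpha<3$, the attention pattern of every input is eventually constant, and for rational data this happens within a tower whose height depends only on $\alpha$ and the number of tokens. We then determine what clustering can compute when the attention and value matrices are both the identity. A fixed number of tokens, depending affinely on an integer input, decides exactly the Kalm\'ar elementary sets. Deciding whether a token is a leader, or whether two tokens join the same cluster, is \textsc{Tower}-complete.
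\end{abstract}
\maketitle

\section{Introduction}
Repeated self-attention makes the tokens of a transformer cluster. Alcalde, Fantuzzi and Zuazua \cite{AFZ} described this effect geometrically for \emph{pure-attention hardmax transformers}. With the identity as attention matrix, their model moves tokens $z_1,\dots,z_n\in\R^d$, the rows of a matrix $Z$, according to
\begin{subequations}\label{eq:model}
\begin{gather}
z_i^{t+1}=q\,z_i^t+\gamma\avg_{j\in\cC_i^t}z_j^t,
\qquad q=\frac1{1+\alpha},\quad \gamma=\frac{\alpha}{1+\alpha},\\
\cC_i^t=\Big\{j\in[n]:\ \ip{z_i^t}{z_j^t}=\max_{\ell\in[n]}\ip{z_i^t}{z_\ell^t}\Big\}.
\end{gather}
\end{subequations}
Here $t\in\N=\{0,1,\dots\}$ is the layer, $\alpha>0$ is the step-size, and $\avg$ is the arithmetic mean. Initial tokens are always distinct and nonzero. We say that token $i$ \emph{attends to} the tokens in $\cC_i^t$, and we call $(\cC_1^t,\dots,\cC_n^t)$ the \emph{attention pattern}. Token $i$ is a \emph{leader} if $\cC_i^t=\{i\}$ for some $t$, and the first such $t$ is the layer at which it \emph{emerges}.

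By \cite[Theorem 1.1]{AFZ}, each token converges either to a leader or to a special point on a face of the polytope spanned by the leaders. Example 5.2 of that paper exhibits a leader that emerges at layer $1$ rather than at layer $0$, and the experiments reported there suggest that even this is rare. We ask how late a leader can emerge. The answer determines how deep the transformer must be before its clusters can be read off, and how hard it is to predict them from the input.

\subsection{Our results}
Let $\exp_h$ be the $h$-fold iterate of $x\mapsto2^x$, let $\tow(h)=\exp_h(1)$, and let $R=\max_i\|z_i^0\|$.

\subsubsection{The depth needed for clustering}
Our first result shows that the delay can be non-elementary already in dimension three.

\begin{theorem}\label{thm:lower}
For every $\alpha>0$ there is a constant $C$ with the following property. For every $m\ge1$ there are $4m+1$ tokens in $\Z^3$, with entries of modulus at most $8(Cm)^{m+4}$, one of which is a leader that does not emerge before layer $\tow(m)$.
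\end{theorem}

For instance, $21$ tokens can keep a leader from emerging for $2^{65536}$ layers. The late token visits $m$ apparent cluster points in turn. Its stay near each of them is exponentially long in the total time elapsed before it set out for that point.

Convergence of the tokens does not by itself prevent the attention pattern from changing forever. We define the \emph{freezing time} $T_*\le\infty$ as the first layer from which the pattern is constant. Every leader has emerged by layer $T_*$.

\begin{theorem}\label{thm:upper}
Let $0<\alpha<3$.
\begin{enumerate}[(i)]
\item For every input, $T_*<\infty$. Moreover, there are points $s_i$ and polynomial maps $P_i$ of degree less than $n$ such that $z_i^t=s_i+q^tP_i(t)$ for all large $t$.
\item If $\alpha$ is rational and $Z^0$ has integer entries, then $T_*\le\exp_h(R)$ with $h=2^{Cn^3}$, where $C$ depends only on $\alpha$.
\end{enumerate}
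\end{theorem}

\begin{remark}
The range $\alpha<3$ includes the value $\alpha=1/2$ used in the examples of \cite{AFZ}, and the value $\alpha=1$, for which the value matrix is the identity. Part (i) extends to every symmetric positive definite attention matrix by the change of variables in \cite[Section 3]{AFZ}.
\end{remark}

The tower is caused by ties in the hardmax. Without them, one exponential is enough.

\begin{prop}\label{prop:noties}
Let $\alpha>0$ be rational and let $Z^0$ have integer entries. If $|\cC_i^t|=1$ for all $i$ and $t$, then $T_*\le C^n(1+\log_2R)$, where $C$ depends only on $\alpha$.
\end{prop}

\subsubsection{The computational power of clustering}
A long transient might still have an outcome that is easy to predict. To settle this, we consider two questions about an input $Z^0$:
\begin{enumerate}[(Q1)]
\item Is token $1$ a leader?
\item Do tokens $1$ and $2$ have the same limit?
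\end{enumerate}
A set or function is \emph{(Kalm\'ar) elementary} if it is computable in time $\exp_h(\ell)$ for a fixed $h$, where $\ell$ is the input length. The larger class \textsc{Tower} consists of the problems decidable in time $\tow(p(\ell))$ for some elementary $p$. Completeness for this class refers to elementary reductions \cite{Sch}.

\begin{theorem}\label{thm:compute}
Let $\alpha=1$, and fix either of the questions \textup{(Q1)} and \textup{(Q2)}.
\begin{enumerate}[(i)]
\item A set $\Omega$ of positive integers is elementary if and only if there are integer matrices $U,V$ such that, for every $N\ge1$, the rows of $U+NV$ are distinct and nonzero, and the answer for $Z^0=U+NV$ is yes exactly when $N\in\Omega$.
\item Answering the question for a given integer matrix $Z^0$ is \textsc{Tower}-complete.
\end{enumerate}
\end{theorem}

Thus the final clusters can be computed from the input, but no algorithm does so within a fixed number of exponentials. The transformer here has no free parameters: the whole program is carried by the tokens.

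\subsection{Related work}
Clustering around leaders was proved for continuous-time softmax attention in \cite{GLPR} and for \eqref{eq:model} in \cite{AFZ}. The closest quantitative result we know is due to Alcalde, Geshkovski and Ruiz-Balet \cite[Theorem 4.2]{AGR}. They obtain exponential convergence when all vertices of the initial convex hull are leaders at layer $0$ and no token is tied, in which case $T_*=0$. Theorem~\ref{thm:upper}(i) gives the same exponential rate, up to a polynomial factor, with no assumption on the input. They also show that almost every input is free of ties \cite[Lemma 2.1]{AGR}. Our proof of Proposition~\ref{prop:noties} starts from their observation that the cell of a leader is convex and invariant.

Softmax attention has metastable states whose lifetime is exponential in the inverse temperature and which end when clusters merge \cite{GKPR,AGR}. As pointed out in \cite[Section 1.2]{AFZ}, this cannot happen to the leaders of \eqref{eq:model}. Theorem~\ref{thm:lower} shows that the model has long plateaus of another kind, near the cluster points that are not leaders.

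Convergence times given by towers were discovered by Chazelle for bird flocking \cite{Ch1,Ch2}, with height logarithmic in the number of birds. From that work we borrow the idea that an exponentially small residual drift can produce an exponentially long wait. The dynamics and the construction here are different. The search for a quiet interval in Section~\ref{ss:calm} is an energy pigeonhole argument of the type discussed in \cite{Tao}.

Transformers with designed weights, positional encodings and feed-forward sublayers can simulate general computers \cite{PBM,Gia}. Model \eqref{eq:model} has none of these, and Theorem~\ref{thm:compute} identifies its power exactly. The proof uses the fact that a few arithmetic operations generate all elementary functions by composition \cite{Maz,Mar,PSS}.

\subsection{Outline}
Section~\ref{sec:prelim} collects basic properties of the model and proves Proposition~\ref{prop:noties}. Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:compute} are proved in Sections~\ref{sec:lower}, \ref{sec:upper} and \ref{sec:compute}, respectively. Section~\ref{sec:concl} lists open problems.

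\section{Preliminary observations}\label{sec:prelim}
Let $\cK_t$ be the convex hull of the tokens at layer $t$, and let $\cL_t=\{i:\cC_i^t=\{i\}\}$. We call $\ip{z_i^t}{y}$ the \emph{score} that token $i$ gives to a point $y$. Attended tokens maximize the score over $\cK_t$. Scaling all tokens by a positive factor does not change the attention patterns. We use the following facts from \cite[Lemmas 3.1--3.3 and 5.1, their proofs, and Theorem 1.1]{AFZ}.
\begin{enumerate}[(F1)]
\item Tokens remain distinct, and $\cK_{t+1}\subseteq\cK_t$.
\item $\|z_i^{t+1}\|^2-\|z_i^t\|^2\ge\|z_i^{t+1}-z_i^t\|^2$.
\item $\emptyset\ne\cL_t\subseteq\cL_{t+1}$, and the tokens in $\cL_t$ no longer move.
\item Every token converges.
\end{enumerate}

\subsection{Centres}
If $j\in\cC_i^t$ and $y\in\cK_t$, expanding $\ip{z_i^t}{z_j^t-y}\ge0$ gives
\begin{equation}\label{eq:basic}
\|z_i^t-y\|^2\ge\|y\|^2-\|z_j^t\|^2+\|z_i^t-z_j^t\|^2 .
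\end{equation}
The choice $y=z_i^t$ shows that a token attends only to itself or to tokens of strictly larger norm. We can therefore define the \emph{centres} at layer $t$ recursively, in order of decreasing token norm, by
\begin{equation}\label{eq:centres}
s_i=z_i^t\quad(i\in\cL_t),\qquad s_i=\avg_{j\in\cC_i^t\setminus\{i\}}s_j\quad(i\notin\cL_t).
\end{equation}
They lie in $\cK_t$, satisfy $s_i=\avg_{j\in\cC_i^t}s_j$, and depend only on the pattern and the positions of the tokens in $\cL_t$. Put $m_t=\max_i\|z_i^{t+1}-z_i^t\|$, $K=2n/\gamma$ and $\nu=\min\{q,\gamma/n\}$.

\begin{lemma}\label{lem:centres}
The centres at layer $t$ satisfy $\|z_i^t-s_i\|\le Km_t$. If $\cL_t$ and the centres are constant for $a\le t\le b$, then for these $t$,
\begin{equation}\label{eq:decay}
\|z_i^t-s_i\|\le2R\,(1-\nu^n)^{\lfloor(t-a)/n\rfloor}.
\end{equation}
\end{lemma}
\begin{proof}
A token $i\notin\cL_t$ covers at least a fraction $\gamma/2$ of its distance to the mean of the tokens in $\cC_i^t\setminus\{i\}$. Hence
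\[
\|z_i^t-s_i\|\le 2m_t/\gamma+\max_{j\in\cC_i^t\setminus\{i\}}\|z_j^t-s_j\|,
\]
and the first claim follows by induction in order of decreasing norm.

For the second, $u_i^t=z_i^t-s_i$ satisfies $u_i^{t+1}=qu_i^t+\gamma\avg_{j\in\cC_i^t}u_j^t$ and vanishes for $i\in\cL_t$. Let $G_0=\cL_t$, and obtain $G_{r+1}$ from $G_r$ by adding every token that attends to a member of $G_r$ at layer $t+r$. A token of largest norm outside $G_r$ is always added, so $G_n=[n]$. For $i\in G_r$, the vector $u_i^{t+r}$ is a convex combination of the $u_j^t$ with total weight at least $\nu^r$ on $\cL_t$. Thus $\max_i\|u_i\|$ contracts by a factor $1-\nu^n$ every $n$ layers.
\end{proof}

In particular, if $T_*<\infty$, the limits of the tokens are the centres at layer $T_*$.

\subsection{Trajectories without ties}
\begin{proof}[Proof of Proposition~\ref{prop:noties}]
Call a token \emph{captured} at layer $t$ if it attends to a member $v$ of $\cL_t$, possibly itself. The set of $x$ for which $v$ maximizes $\ip{x}{\cdot}$ over $\cK_t$ is convex, contains $v$, and grows with $t$. Since there are no ties, a captured token attends to $v$ forever. Let $F\neq[n]$ be the set of tokens captured at layer $a$, and put $\ell=a+1+\log_2R$. It suffices to show that another token is captured within $O(\ell)$ layers.

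Let $Q$ be the denominator of $q$, and let $\mu=Q^{-2a}/(4R)$. Coordinates at layer $a$ are multiples of $Q^{-a}$. Hence every token $v$ in $\cL_a$ satisfies $\ip{v}{v-z}\ge2\mu\|v-z\|$ for all tokens $z$ at layer $a$, and by convexity for all $z\in\cK_a$. Therefore
\begin{equation}\label{eq:margin}
\ip{y}{z-v}\le-\mu\|z-v\|\qquad\text{if }\|y-v\|\le\mu\text{ and }z\in\cK_a .
\end{equation}
At some layer $t_1=a+O(\ell)$, every token in $F$ is within $\varepsilon=\gamma\mu^2/R\le\mu$ of its leader. Take a token of largest norm outside $F$ at that layer, and let $x$ be its position. If it attends to itself, it is captured. Otherwise it attends to a token in $F$, which is within $\varepsilon$ of some $v$ as above. Then $\ip{x}{z-v}\le R\varepsilon$ for all $z\in\cK_{t_1}$.

Let $t>t_1$, and suppose that all points attended to by this token in layers $t_1,\dots,t-1$ were within $\mu$ of $v$. Its position at layer $t$ is then $\eta x+(1-\eta)y$, where $\eta=q^{t-t_1}$ and $\|y-v\|\le\mu$. By \eqref{eq:margin}, the token $z$ to which it now attends satisfies
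\[
0\le\eta R\min\{\varepsilon,\|z-v\|\}-\gamma\mu\|z-v\|.
\]
This gives $\|z-v\|\le\mu$, so the supposition persists. It also gives $z=v$ once $\eta R<\gamma\mu$, which takes $O(\ell)$ layers.
\end{proof}

\section{Late emergence of a leader}\label{sec:lower}
We prove Theorem~\ref{thm:lower} with a configuration that is symmetric about a plane. One token, the \emph{traveller}, lies in this plane and sees only the projections of the others. In this section $\theta=1/(Cm)$, where $C$ is a large integer depending on $\alpha$. All implied constants depend only on $\alpha$.

\subsection{The configuration}
Identify $\R^3$ with $\mathbb C\times\R$, and set
\[
s_k=(1+\ii\theta)^k,\qquad \beta=\theta^3\big(\tfrac\theta2+\ii\big),\qquad p_k^t=s_k(1+q^t\beta).
\]
For $0\le k\le m$ we have $1\le|s_k|^2\le2$. Let $h_k$ be an integer multiple of $\theta^3$ within $\theta^3$ of $(9-|s_k|^2)^{1/2}$. The initial tokens are the values at $t=0$ of
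\begin{equation}\label{eq:background}
v_k^\pm=(s_k,\pm h_k),\qquad y_k^\pm(t)=\big(p_k^t,\pm(h_k-q^t\theta^3)\big),\qquad k\in[m],
\end{equation}
and the traveller $(x^0,0)$, where $x^0=(s_0+s_1)/2$. Multiplication by $2\theta^{-m-4}$ turns them into integer vectors of the stated size.

\begin{lemma}\label{lem:background}
At every layer $t$, the first $4m$ tokens are given by \eqref{eq:background}, and the traveller has the form $(x^t,0)$ with $|x^t|\le2$.
\end{lemma}
\begin{proof}
Assume this at layer $t$. Consider a pair $v=v_k^\pm$, $y=y_k^\pm(t)$, and let $z\in\{v,y\}$. If $z'$ belongs to another pair, with first member $v'$, then
\[
\ip{z}{v-z'}=\tfrac12\|v-v'\|^2+O(\theta^3)>0,
\]
because $\|v\|^2$ and $\|v'\|^2$ equal $9+O(\theta^3)$ and $\|v-v'\|\ge\theta/2$. Also $z$ prefers $v$ to the traveller, and
\[
\ip{z}{v-y}=q^t\big(h_k\theta^3+O(\theta^4)\big)>0.
\]
So $v$ and $y$ attend to $v$ alone, which gives \eqref{eq:background} at layer $t+1$. The tokens attended to by the traveller form a set symmetric about the plane. Their mean therefore lies in the plane, and it has modulus at most $2$.
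\end{proof}

From now on we work in the plane. The traveller compares itself with the points $s_k$ and $p_k^t$ for $k\in[m]$, each of which stands for two tokens.

\subsection{Each stage costs one exponential}
Let $r_0=\min\{q,\gamma/3\}$. We say that the traveller \emph{enters stage $k$} at layer $T$ if
\begin{equation}\label{eq:enter}
\big|x^T/s_k-(1-r\theta^2-\ii r\theta)\big|\le2\theta^3\quad\text{for some }r\in[r_0,1-r_0].
\end{equation}
For the point $(1-r)s_k+rs_{k-1}$, the left-hand side is at most $\theta^3$. In particular, the traveller enters stage $1$ at layer $0$.

\begin{lemma}\label{lem:stage}
Suppose the traveller enters stage $k\in[m]$ at layer $T$. Let $T'$ be the first layer $t\ge T$ at which it attends to anything other than $s_k$ and $p_k^t$. Then
\[
T+2\theta^{-1}q^{-T}\le T'<\infty.
\]
If $k<m$, the traveller does not attend to itself at layer $T'$, and it enters stage $k+1$ at layer $T'+1$. If $k=m$, it attends to itself alone at layer $T'+1$.
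\end{lemma}
\begin{proof}
For $T\le t\le T'$, write $\xi=x^t/s_k=1-X-\ii Y$ and $\eta=q^{t-T}$. Before layer $T'$ the traveller moves towards $s_k(1+\omega_tq^t\beta)$, where $\omega_t\in\{0,\frac12,1\}$. Hence
\begin{equation}\label{eq:XY}
X=\eta\big(X_T-\tfrac\theta2\sigma\big),\qquad Y=\eta(Y_T-\sigma),\qquad
\sigma=\alpha\theta^3q^T\sum_{T\le\tau<t}\omega_\tau .
\end{equation}
The score differences that we need are
\begin{align}
|s_k|^{-2}\ip{x^t}{s_k-x^t}&=X(1-X)-Y^2,\label{eq:d1}\\
|s_k|^{-2}\ip{x^t}{p_k^t-s_k}&=q^t\theta^3\big(\tfrac\theta2(1-X)-Y\big),\label{eq:d2}\\
|s_k|^{-2}\ip{x^t}{s_{k+1}-s_k}&=-\theta Y,\label{eq:d3}\\
|s_k|^{-2}\ip{x^t}{p_{k+1}^t-s_{k+1}}&=-q^t\theta^3\big(\tfrac\theta2(1-X)+(1+\tfrac{\theta^2}2)Y\big).\label{eq:d4}
\end{align}

\emph{Step 1: the stage ends.} If $\sigma\ge2X_T/\theta+2\theta^3$, then $|\xi|\ge1+q^t\theta^4>|1+q^t\beta|$. The traveller then prefers itself to $s_k$ and $p_k^t$, so $t=T'$. It follows that throughout the stage
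\[
\sigma=O(\theta),\qquad X=O(\eta\theta^2),\qquad Y=O(\eta\theta).
\]
If $T'$ were infinite, \eqref{eq:d2} would eventually be positive and $\sigma$ would be unbounded. So $T'<\infty$.

\emph{Step 2: the sign of $Y$ changes late.} If $Y\le0$, then $\sigma\ge Y_T\ge r_0\theta/2$. For small $\theta$, \eqref{eq:XY} therefore gives
\begin{equation}\label{eq:late}
Y\le0\quad\Longrightarrow\quad t-T\ge2\theta^{-1}q^{-T}\quad\Longrightarrow\quad\eta\le\theta^3q^T .
\end{equation}
The second implication uses $\theta^{-1}q^{-T}\ge T$ and $q^{1/\theta}\le\theta^3$. Consequently $-O(\theta^4)\le Y\le r\theta+2\theta^3$ throughout the stage.

\emph{Step 3: the possible exits.} We have $\arg\xi=-Y+O(\theta^3)$ and
\[
\ip{x^t}{s_{j+1}-s_j}=\theta\,|x^t||s_j|\sin\big((k-j)\arctan\theta+\arg\xi\big).
\]
For some $c=c(\alpha)>0$, this is at least $c\theta^2$ if $1\le j<k$, and at most $-c\theta^2$ if $k<j<m$. Since $p_j^t=s_j+O(\theta^3)$, only points with index $k$ or $k+1$ can be attended to. Moreover, \eqref{eq:d4} is negative. So at layer $T'$ the traveller attends to $s_{k+1}$ or to itself.

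As long as $\sigma\le Y_T+(1+\alpha)\theta^3$, it does not attend to itself. Indeed, with $u=\sigma/\theta\in[0,r+O(\theta^2)]$, the quantity \eqref{eq:d1} is at least
\[
\eta\theta^2\big(r-\tfrac u2-(r-u)^2-O(\theta)\big).
\]
This is positive, because $r-u/2-(r-u)^2$ is concave in $u$ and equals $r(1-r)$ at $u=0$ and $r/2$ at $u=r$. Together with \eqref{eq:d3}, this shows that either exit requires $Y\le0$. The lower bound on $T'$ now follows from \eqref{eq:late}.

\emph{Step 4: the case $k<m$.} If $\sigma\ge Y_T+\theta^3$, then \eqref{eq:d3} is at least $q^t\theta^4$ and exceeds \eqref{eq:d2}, so $t=T'$. Hence $\sigma\le Y_T+(1+\alpha)\theta^3$ up to and including layer $T'$. At that layer the traveller therefore attends to $s_{k+1}$, possibly to $s_k$ and $p_k^{T'}$, and to nothing else. By \eqref{eq:late}, both $x^{T'}$ and $p_k^{T'}$ equal $s_k+O(\theta^4)$. Thus
\[
x^{T'+1}=(1-r')s_{k+1}+r's_k+O(\theta^4),\qquad \gamma/3\le1-r'\le\gamma,
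\]
which implies \eqref{eq:enter} for stage $k+1$.

\emph{Step 5: the case $k=m$.} Now the traveller attends to itself at $t=T'$, so $|\xi|\ge\ip{\xi/|\xi|}{1+q^t\beta}$. We have $\arg\xi=O(\eta\theta)$, and $\eta^2\le\theta^3q^t$ by \eqref{eq:late}. Hence
\[
|\xi|\ge1+q^t\theta^4\big(\tfrac12-O(\theta)\big)>|1+q^{t+1}\beta|.
\]
By (F2), the modulus of $x^{t+1}$ exceeds that of every $s_j$ and $p_j^{t+1}$. So the traveller attends to itself alone at layer $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:stage} for $k=1,\dots,m$, and let $T_k'$ be the exit layer of stage $k$. Then $\theta T_1'\ge2$. Since $q^{-1/\theta}\ge2$, we also have $\theta T'_{k+1}\ge2^{\theta T_k'}$. Hence $T_m'\ge\tow(m)$. The traveller is a leader, and it does not attend to itself before layer $T_m'$.
\end{proof}

\section{Freezing of the attention pattern}\label{sec:upper}
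We prove both parts of Theorem~\ref{thm:upper} together. We first find a long interval of layers on which the centres are constant. We then shrink this interval, one cluster at a time, until every token has the form $s_i+q^tP_i(t)$. Finally, we show that this form persists forever.

\subsection{Windows}\label{ss:windows}
A \emph{window} is an interval $[a,b]$ of layers. For part (i) all windows are infinite. For part (ii), which we call the \emph{arithmetic case}, we keep track of their length as follows.

Let $Q$ be the denominator of $q$. The coordinates of the tokens and centres at layer $t$ are multiples of $1/D_t$, where $D_t=(Q\,n!)^{t+n}$. We consider only windows with $a\ge a_0=C_0(n+\lceil\log_2R\rceil)$, where $C_0=C_0(\alpha)$ is a large integer. Put $E=\exp_2$. We say that $[a,b]$ has \emph{height} $h$ if $b\ge E^h(a)$, where $E^h$ is the $h$-fold iterate. We shrink windows by two operations, both of which keep an infinite window infinite.

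A \emph{cut} passes to a subwindow on which a given quantity, known to change fewer than $2^n$ times, is constant. A window of height $2^nh$ is a union of $2^n$ consecutive windows of height $h$, so one of these will do.

A \emph{delay} moves the left endpoint to the right, so that finitely many statements of the following two kinds hold for all later $t$:
\begin{itemize}
\item a nonzero rational function of $t$ has the sign that it has at $+\infty$;
\item for a given $\rho<1$, the product of $\rho^t$ and a polynomial is smaller in modulus than a given positive constant.
\end{itemize}
In the arithmetic case, the functions to which we apply this have degree $O(n)$. They and the constants are obtained from the centres and from $Z^a,\dots,Z^{a+n}$ by interpolation and a bounded number of summations, inner products and divisions. They can therefore be written with rational numbers of $a^{O(1)}$ digits, where the exponent is absolute. We will also have $1-\rho\ge2^{-a^{O(1)}}$. By Cauchy's bound for the roots of a polynomial, the statements then hold from layer $2^{a^{O(1)}}\le E(a)$ onwards. So a delay replaces $a$ by $E(a)$ and costs one unit of height.

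After either operation, we again write $[a,b]$ for the window.

\subsection{Calm windows}\label{ss:calm}
\begin{definition}
A window is \emph{calm} if $\cL_t$ and the centres $s_i$ are constant on it and if, at each of its layers,
\[
\|z_i^t\|\le\|s_i\|\quad\text{and}\quad\ip{s_i}{s_j}=\|s_i\|^2\qquad\text{for all }i\in[n]\text{ and }j\in\cC_i^t .
\]
\end{definition}

\begin{lemma}\label{lem:calm}
Every trajectory has an infinite calm window. In the arithmetic case, every window of height $n\,2^{n^2+1}(h+2)$ contains a calm window of height $h$.
\end{lemma}
\begin{proof}
Let $s_i$ be the limit of token $i$, given by (F4). Then $\|z_i^t\|\le\|s_i\|$ by (F2). From some layer on, $\cL_t$ is constant and every pattern that occurs does so infinitely often. Passing to the limit along the occurrences of such a pattern shows that $s_i=\avg_{j\in\cC_i^t}s_j$ and that $\ip{s_i}{s_j}$ is the same for all $j\in\cC_i^t$. So the limits are the centres, and the common value is $\|s_i\|^2$. This proves the first claim.

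For the second, $\cL_t$ changes fewer than $n$ times. We may thus assume that it is constant on a window $[a,b]$ of height $2^{n^2+1}(h+2)$. There the centres depend only on the pattern, and their coordinates are multiples of $1/D_a$. Let $\mathcal E_t=\sum_i\|z_i^t\|^2\le nR^2$. By (F2) and Lemma~\ref{lem:centres},
\begin{equation}\label{eq:energy}
\mathcal E_{t+1}-\mathcal E_t\ge m_t^2,\qquad\Big|\mathcal E_t-\sum_i\|s_i\|^2\Big|\le2nRKm_t,
\end{equation}
where the $s_i$ are the centres at layer $t$.

Put $\delta=1/(10KRD_a^2)$ and $\delta'=\delta^2/(4nRK)$. At most $nR^2/\delta'^2<E(a)-a$ layers have $m_t>\delta'$. So, for each $l=0,\dots,2^{n^2}$, we can choose a layer in $[E^{l(h+2)}(a),E^{l(h+2)+1}(a))$ with $m_t\le\delta'$. Two of the chosen layers $a'<b'$ have the same pattern, and they satisfy $b'\ge E^{h+1}(a')$. By \eqref{eq:energy}, $\mathcal E_{b'}-\mathcal E_{a'}\le\delta^2$, and hence $m_t\le\delta$ on $[a',b']$.

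On this window, the centres of a token at consecutive layers differ by at most $(2K+1)\delta<1/D_a$, so they coincide. If $j,l\in\cC_i^t$, then $|\ip{s_i}{s_j-s_l}|\le4RK\delta<D_a^{-2}$, so this inner product vanishes. Averaging over $l$ gives $\ip{s_i}{s_j}=\|s_i\|^2$.

Finally, let $b''=E^h(a')$. For $a'\le t\le b''$, we use (F2), \eqref{eq:decay} and $b'\ge E(b'')$ to get
\[
\|z_i^t\|^2-\|s_i\|^2\le\|z_i^{b'}\|^2-\|s_i\|^2\le4R^2(1-\nu^n)^{\lfloor(b'-a')/n\rfloor}<D_{b''}^{-2}.
\]
The left-hand side is a multiple of $D_{b''}^{-2}$, so it is not positive. Thus $[a',b'']$ is calm.
\end{proof}

\subsection{A walk with polynomial steps}
After rescaling, each token will obey a recursion of the following type.

\begin{lemma}\label{lem:walk}
Let $\cP$ be a set of at most $2^n$ polynomial maps $\R\to\R^d$ of degree less than $n$. Suppose that, on a window, there are $p_t\in\cP$ with
\[
w(t+1)=w(t)+p_t(t),\qquad\ip{w(t)}{p_t(t)-p(t)}\ge0\quad\text{for all }p\in\cP .
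\]
Then $p_t$ is independent of $t$ after at most $n$ delays and $n$ cuts.
\end{lemma}
\begin{proof}
Suppose that the maps $p_t$ used on the window have the same coefficients in all degrees above $k$, and discard the unused members of $\cP$. We show that one delay and one cut make their coefficients of degree $k$ agree too. The lemma follows by taking $k=n-1,\dots,0$.

Write $\Delta f(t)=f(t+1)-f(t)$. Fix $p_*\in\cP$, and let $W$ be the polynomial with $\Delta W=p_*$ and $W(a)=w(a)$. For $p\in\cP$, put $F_p(t)=t^{-k}(p(t)-p_*(t))$ and $c_p=\lim_{t\to\infty}F_p(t)$. Then
\[
F_p=c_p+O(t^{-1}),\qquad\Delta F_p=O(t^{-2}),\qquad\Delta(w-W)=t^kF_{p_t},\qquad w-W=O(t^{k+1}).
\]
Let $\Psi_p$ be the sum of $\frac12\|c_p\|^2$ and the polynomial part of the rational function $t^{-k}\Delta\ip{W}{F_p}$.

Take $p=p_t$ and $p'=p_{t+1}$. The function $\ip{w}{F_{p'}-F_p}$ is nonpositive at $t$ and nonnegative at $t+1$. Therefore
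\begin{align*}
0\le t^{-k}\Delta\ip{w}{F_{p'}-F_p}
&=t^{-k}\Delta\ip{W}{F_{p'}-F_p}+\ip{c_p}{c_{p'}-c_p}+O(t^{-1})\\
&=\Psi_{p'}(t)-\Psi_p(t)-\tfrac12\|c_{p'}-c_p\|^2+O(t^{-1}).
\end{align*}
After a delay, this forces the polynomial $\Psi_{p'}-\Psi_p$ to be zero or eventually positive, and to be nonzero if $c_{p'}\ne c_p$. Thus $\Psi_{p_t}$ is nondecreasing when polynomials are ordered by their values near $+\infty$, and it increases strictly whenever $c_{p_t}$ changes. Hence $c_{p_t}$ changes fewer than $2^n$ times, and a cut makes it constant.
\end{proof}

\subsection{One cluster at a time}
On a calm window, put $u_i^t=z_i^t-s_i$ and $w_i(t)=q^{-t}u_i^t$, so that
\begin{equation}\label{eq:w}
w_i(t+1)=w_i(t)+\alpha\avg_{j\in\cC_i^t}w_j(t).
\end{equation}
Fix a centre $s$, and let $I=\{i:s_i=s\}$ and $J=\{j:\|s_j\|>\|s\|\}$. Throughout this subsection we assume that the $w_j$ with $j\in J$ agree on the window with polynomials $P_j$ of degree less than $|J|$.

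Call a nonempty set $B$ of indices \emph{balanced} if $\avg_{j\in B}s_j=s$. For a balanced $B\subseteq J$, put $P_B=\avg_{j\in B}P_j$. Such a set has at least two members, and the mean of its tokens is $s+q^tP_B(t)\in\cK_t$. Let $\pi(t)$ be the largest of the norms $\|P_B(t)\|$, or $0$ if there is no such set. For $i\in I$, calmness implies that $\cC_i^t\subseteq I\cup J$ and that $\cC_i^t\cap J$ is empty or balanced.

The next lemma is the only place where we use $\alpha<3$.

\begin{lemma}\label{lem:nodrift}
If the window is infinite or has height $3$, then none of the polynomials $\ip{s}{P_B}$ is eventually positive.
\end{lemma}
\begin{proof}
Suppose that one of them is. After a delay, we have $\ip{s}{P^+(t)}\ge c>0$ for some $P^+=P_B$. We will find a token in $I$ whose norm comes to exceed $\|s\|$, contrary to calmness.

Let $\lambda=q+\gamma/3$. Then $q<\lambda$, and $\lambda^2<q$ because $\frac14<q<1$. Put $\delta_t=\min_{i\in I}\|u_i^t\|$ and $r_t=q^t\pi(t)$. We claim that
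\begin{equation}\label{eq:closest}
\delta_{t+1}\le\lambda\delta_t+3r_t .
\end{equation}
Let $i$ attain $\delta_t$. If $\cC_i^t\subseteq J$, then $\|u_i^{t+1}\|\le q\delta_t+r_t$, and the claim holds. Otherwise $i$ attends to some $j\in I$. Let $k$ be a token of largest norm in $I$, so that $\cC_k^t\subseteq\{k\}\cup J$. We cannot have $\cC_k^t=\{k\}$, for then $z_k^t=s$, and $s$ gives a higher score to $s+q^tP^+(t)$ than to itself. So $\cC_k^t\cap J$ is balanced. The mean $y$ of its tokens satisfies $\|y-s\|\le r_t$ and $\ip{z_k^t}{y}\ge\|z_k^t\|^2$. By \eqref{eq:basic},
\[
\|z_i^t-y\|^2\ge\|y\|^2-\|z_j^t\|^2\ge\|y\|^2-\|z_k^t\|^2\ge\|z_k^t-y\|^2 .
\]
Hence $\|u_k^t\|\le\delta_t+2r_t$. Since $|\cC_k^t\cap J|\ge2$, token $k$ has weight at most $\frac13$ in its own average. So $\|u_k^{t+1}\|\le\lambda\|u_k^t\|+r_t$, which proves \eqref{eq:closest}.

It follows that $\delta_t=O(\lambda^t)$. After a second delay, some $i\in I$ therefore satisfies
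\begin{equation}\label{eq:small}
\|u_i^t\|^2\le c\,q^t
\end{equation}
at $t=a$. The same delay ensures that, for all $t\ge a$,
\[
r_t\le(\sqrt q-q)\sqrt{cq^t},\qquad 2\pi(t)\sqrt{cq^t}\le c/2 .
\]
Suppose \eqref{eq:small} holds at layer $t$, and let $y=s+q^tP^+(t)$. Since $\sqrt q-q\le\frac14$, every $j\in I$ satisfies
\[
\|z_i^t-y\|^2<2cq^t\le\|y\|^2-\|s\|^2\le\|y\|^2-\|z_j^t\|^2 .
\]
By \eqref{eq:basic}, $\cC_i^t\subseteq J$. Then $\|u_i^{t+1}\|\le q\|u_i^t\|+r_t$, so \eqref{eq:small} holds at layer $t+1$. Moreover, $P=P_{\cC_i^t}$ satisfies $\ip{z_i^t}{P(t)-P^+(t)}\ge0$, whence
\[
\ip{s}{P(t)}\ge c-2\pi(t)\|u_i^t\|\ge c/2.
\]
By \eqref{eq:w}, $\ip{s}{w_i(t)}$ grows by at least $\alpha c/2$ per layer. After a third delay it is positive, and then $\|z_i^t\|>\|s\|$.
\end{proof}

\begin{lemma}\label{lem:cluster}
After $O(n|I|)$ delays and at most $n|I|$ cuts, the $w_i$ with $i\in I$ agree on the window with polynomials of degree at most $|J|$.
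\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nodrift} and a delay, $\ip{s}{P_B(t)}\le0$ for all balanced $B\subseteq J$ and all $t\ge a$. Let $I_0=\{i\in I:z_i^a=s\}$. By (F2) and calmness, a token in $I_0$ stays at $s$ throughout the window, and we set $P_i=0$ for it.

For $i\in I$, put $H_i(t)=-\ip{s}{w_i(t)}$. The inequality $\|z_i^t\|\le\|s\|$ gives $H_i\ge0$, and $H_i(a)>0$ for $i\notin I_0$. By \eqref{eq:w},
\begin{align*}
H_i(t+1)&\ge H_i(t)+\frac{\alpha}{|\cC_i^t|}\sum_{j\in\cC_i^t\cap I}H_j(t),\\
\|w_i(t+1)\|&\le\|w_i(t)\|+\frac{\alpha}{|\cC_i^t|}\sum_{j\in\cC_i^t\cap I}\|w_j(t)\|+\alpha\pi(t).
\end{align*}
We may assume $I\ne I_0$. The ratio $\kappa(t)=\max_{i\in I\setminus I_0}\|w_i(t)\|/H_i(t)$ then satisfies
\[
\kappa(t+1)\le\kappa(t)+\frac{\alpha\pi(t)}{\min_{i\in I\setminus I_0}H_i(a)},
\]
so it grows at most polynomially. By \eqref{eq:decay} and a delay, $\|u_i^t\|\kappa(t)<1$. For $i\in I$ and $j\in I\setminus I_0$, we obtain
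\[
\ip{z_i^t}{z_j^t-s}=q^t\big(-H_j(t)+\ip{u_i^t}{w_j(t)}\big)<0 .
\]
Since $s\in\cK_t$, token $i$ does not attend to $j$. Thus $\cC_i^t$ is a balanced subset of $J\cup I_0$.

Extend the notation $P_B$ to balanced sets $B\subseteq J\cup I_0$. Each $\ip{s}{P_B}$ is still zero or eventually negative. For $B=\cC_i^t$, comparison with the point $s\in\cK_t$ gives $\ip{s}{P_B(t)}\ge-\|u_i^t\|\pi(t)$. After a delay, this is possible only if $\ip{s}{P_B}$ vanishes identically.

Let $\cP$ consist of the maps $\alpha P_B$ with $\ip{s}{P_B}\equiv0$, and fix $i\in I$. We have shown that $w_i(t+1)=w_i(t)+p_t(t)$ with $p_t\in\cP$. Since attended tokens maximize the score over $\cK_t$,
\[
0\le\ip{z_i^t}{p_t(t)-p(t)}=q^t\ip{w_i(t)}{p_t(t)-p(t)}\qquad\text{for all }p\in\cP .
\]
Apply Lemma~\ref{lem:walk} to each $i\in I$ in turn. On the resulting window, the increment of $w_i$ is a fixed polynomial, which is zero or has degree less than $|J|$.
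\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start from a calm window, and apply Lemma~\ref{lem:cluster} to the centres in order of decreasing norm. The degree bound in its conclusion supplies the assumption needed at each later step. After $O(n^2)$ delays and at most $n^2$ cuts, every token agrees on the window with a curve $\hat z_i^t=s_i+q^tP_i(t)$, where $\deg P_i<n$.

Each score difference $\ip{\hat z_i^t}{\hat z_j^t-\hat z_l^t}$ has the form $c_0+q^tc_1(t)+q^{2t}c_2(t)$, with $c_0$ constant and $c_1,c_2$ polynomials. After one more delay, its sign is constant for \emph{all} $t\ge a$, including $t>b$. The curves $\hat z_i$ therefore have a constant attention pattern $(\cC_i)$ on $[a,\infty)$. The relation
\[
P_i(t+1)=P_i(t)+\alpha\avg_{j\in\cC_i}P_j(t)
\]
holds at more than $n$ layers of the window, and hence identically. So the curves solve \eqref{eq:model} on $[a,\infty)$, and they coincide there with the tokens. This gives $T_*\le a$ and proves (i).

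In the arithmetic case, a calm window of height $2^{O(n^3)}$ has room for all these operations. By Lemma~\ref{lem:calm}, one exists inside $[a_0,E^H(a_0)]$ for some $H=2^{O(n^3)}$. Thus $T_*\le E^H(a_0)$, which proves (ii).
\end{proof}

\section{Computation by clustering}\label{sec:compute}
In this section $\alpha=1$, so $q=\gamma=\frac12$. We turn the traveller of Section~\ref{sec:lower} into a programmable device. Its stages last for prescribed times, and one traveller can pass the length of a stage to another.

\subsection{Sources and relays}
\begin{definition}
A trajectory of \eqref{eq:model} is a \emph{source} of the \emph{signal} $S:\N\to[0,\infty)$ if it has a distinguished coordinate in which, at each layer $t$, all tokens have modulus at most $2^{-t}(t+2)$ and the largest value is $2^{-t}S(t)$.
\end{definition}

For $0<a\le1$, the two tokens $(0,3)$ and $(2^{-t}a,\,3-2^{1-t})$ both attend to the first alone. They form the \emph{basic source} of the constant signal $a$.

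A \emph{relay} consists of signals $S_1,\dots,S_m$ and integers $\beta_{kj},\kappa_{kj}$ for $1\le j<k\le m$. It runs in stages, starting from $T_0=0$. Stage $k$ occupies the layers $T_{k-1}\le t<T_k$. Its \emph{counter} and its \emph{threshold} are
\[
c_k(t)=\sum_{T_{k-1}\le\tau<\min\{t,T_k\}}S_k(\tau),\qquad
\Theta_k(t)=\sum_{1\le j<k}\big(\beta_{kj}\,c_j(t)+\kappa_{kj}\,2^{\min\{t,T_j\}}\big).
\]
The stage ends at the first layer $T_k\ge T_{k-1}$ at which
\[
g_k(t)=c_k(t)-\Theta_k(t)-\tfrac12
\]
is positive. If there is no such layer, then $T_k$ and all later times are infinite. We also put $T_{m+1}=\infty$. The relay is \emph{admissible} if
\[
\Theta_k(t)\ge0\quad\text{and}\quad|g_k(t)|\ge\frac1{4t+2}\qquad\text{for all }k\text{ and }t .
\]
In that case, every stage that begins lasts at least one layer.

\begin{prop}\label{prop:relay}
Given an admissible relay and sources of its signals, one can construct each of the following.
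\begin{enumerate}[(i)]
\item A trajectory in which tokens $1$ and $2$ have the same limit if and only if $T_m<\infty$.
\item Sources of $\max\{1,c_m\}$ and of $\max\{0,2-c_m\}$, provided that stage $m$ uses the basic source of the signal $1$.
\item A trajectory in which token $1$ is a leader if and only if $T_m<\infty$, provided that all signal values are rational with odd denominators.
\end{enumerate}
If the initial matrices of the sources have the form $Z_0+aZ_1$, with $Z_0,Z_1$ integer matrices and a parameter $a\in(0,1]$, then so does the new initial matrix. Its two coefficient matrices can be computed in polynomial time from those of the sources and from the $\beta_{kj},\kappa_{kj}$.
\end{prop}
\begin{proof}
\emph{Step 1: the stations.} Take distinct coordinate vectors $f_k,f_k'$ for $k\in[m]$, and put $b_k=f_k+f_k'$. Let $L=1000$ and $\omega\in\{0,-2\}$. Start with the vectors
\[
x^0=\sum_k\big((1-\omega)f_k+\omega f_k'\big),\qquad s_1=0,\qquad d_k=L\Big(f_k-\sum_{j<k}\beta_{kj}f_j\Big).
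\]
For each pair in the list $x^0,s_1,d_1,\dots,d_m$, append a new coordinate. In it the earlier vector of the pair has entry $1$, the later one has an integer entry, and all other vectors vanish. Choose these integers so that, for $1\le j<k$,
\begin{gather*}
\ip{d_j}{d_k}=L\kappa_{kj},\qquad\ip{s_1}{d_k}=-L\sum_{1\le j<k}\kappa_{kj},\\
\ip{x^0}{d_k}=\ip{s_1}{d_k}-L/2,\qquad\ip{x^0}{s_1}=\|x^0\|^2+1 .
\end{gather*}
Finally, give each of $s_1,d_1,\dots,d_m$ a coordinate of its own, with a large integer entry $M$. Put $d_0=s_1-x^0$ and $s_{k+1}=s_k+d_k$. We call all coordinates introduced so far \emph{visible}. Below, implied constants are polynomially bounded in $m$ and the $|\beta_{kj}|,|\kappa_{kj}|$. They do not depend on $M$, on $t$, or on the sources.

Token $1$, the traveller, starts at $x^0$, and token $2$ starts at $s_{m+1}$. Write the tokens of the $k$th source as $y=(y_1,y')$, where $y_1$ is the distinguished coordinate. \emph{Station $k$} consists of two copies of this source,
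\begin{equation}\label{eq:station}
\big(s_k+y_1b_k\ ;\ \pm(s_k-y_1b_k,\ 2y',\ M')\big).
\end{equation}
The part before the semicolon is visible. The part after it lies in new coordinates used by this station only. We regard token $2$ as station $m+1$, with $b_{m+1}=0$ and $S_{m+1}=c_{m+1}=0$.

Two tokens in the same copy have inner product $2\|s_k\|^2+M'^2+4\ip{y}{\tilde y}$. Their inner products with all other tokens are bounded above independently of $M'$, as long as tokens $1$ and $2$ stay in the visible space. We fix $M$ first and then take the integer $M'$ large. Each copy then attends only to itself, with the same pattern as its source. Since \eqref{eq:station} is affine in $y$, the copies evolve as the source does. By symmetry, tokens $1$ and $2$ do stay in the visible space. Token $2$ is a leader from layer $0$, because its score for itself exceeds all its other scores by at least $M^2-O(1)$. All tokens are distinct and nonzero. The choices of $M$ and $M'$ are uniform in $a$, which gives the last assertion of the proposition.

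\emph{Step 2: the traveller runs the relay.} Put $\mu_j(t)=1-2^{\min\{t,T_j\}-t}$. We prove by induction on $t$ that the traveller is at
\begin{equation}\label{eq:traveller}
x^t=x^0+\sum_{j=0}^m\mu_j(t)\,d_j+2^{-t}\sum_{j\ge1}c_j(t)\,b_j .
\end{equation}
For the inductive step it suffices to show that, when $T_{k-1}\le t<T_k$, the mean of the attended tokens is $s_k+2^{-t}S_k(t)b_k$.

Let $1\le l\le m$. If $t\le T_l$, then $\mu_j(t)=0$ for $j\ge l$ and $c_j(t)=0$ for $j>l$. The prescribed inner products then give
\begin{equation}\label{eq:read}
\ip{x^t}{d_l}=L\,2^{-t}g_l(t),\qquad\ip{x^t}{b_l}=2^{-t}\big(1+2c_l(t)\big)>0 .
\end{equation}
If $0\le l\le m$ and $t>T_l$, then $\mu_l(t)\ge\frac12$, so
\begin{equation}\label{eq:past}
\ip{x^t}{d_l}=\mu_l(t)M^2+O(1)\ge M^2/4 .
\end{equation}
In all cases $\ip{x^t}{b_l}=O(1)$.

Write the traveller's best score in station $l$ as $\ip{x^t}{s_l}+e_l$. Then $e_l=O(1)$ always, and $e_{m+1}=0$. For $l\le m$ and $t\le T_l$, \eqref{eq:read} gives
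\[
0\le e_l=4^{-t}S_l(t)\big(1+2c_l(t)\big)\le2\cdot4^{-t}(t+2)^3<\frac{L\,2^{-t}}{4t+2}.
\]
The last inequality holds because $2^{1-t}(4t+2)(t+2)^3\le486$ on $\N$.

The advantage of station $l+1$ over station $l$ is $\ip{x^t}{d_l}+e_{l+1}-e_l$. For $t\le T_l$ it has the sign of $g_l(t)$, by admissibility. For $t>T_l$ it is positive, by \eqref{eq:past}. It is therefore negative for $t<T_l$ and positive for $t\ge T_l$. So station $k$ is the unique best station when $T_{k-1}\le t<T_k$. By \eqref{eq:read}, the best tokens in it are those with the largest $y_1$, in both copies, and their mean is $s_k+2^{-t}S_k(t)b_k$.

It remains to check that the traveller does not attend to itself. At $t=0$ this follows from $\ip{x^0}{s_1}>\|x^0\|^2$. For $t>0$, choose $k$ with $T_{k-1}<t\le T_k$, and put $\varepsilon=2^{T_{k-1}-t}$. By \eqref{eq:traveller},
\[
\ip{x^t}{s_k-x^t}=\sum_{0\le j<k}\big(1-\mu_j(t)\big)\ip{x^t}{d_j}-2^{-t}\sum_{1\le j\le k}c_j(t)\ip{x^t}{b_j}.
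\]
The first sum is at least $\varepsilon M^2/4$ by \eqref{eq:past}. In the second, the terms with $j<k$ contribute $O(\varepsilon)$, because $c_j(t)\le(T_{k-1}+2)^2$. The term with $j=k$ contributes $O(2^{-t})=O(\varepsilon)$ by \eqref{eq:read}. The whole expression is thus positive for large $M$. Since $e_k\ge0$, the traveller prefers station $k$ to itself. This proves \eqref{eq:traveller}.

\emph{Step 3: parts (i) and (ii).} By \eqref{eq:traveller}, the traveller converges to $s_k$, where $k$ is the first index with $T_k=\infty$. This proves (i). For (ii), consider the coordinate $f_m'$. It equals $2^{-t}(\omega+c_m(t))$ for the traveller, takes the values $0$ and $2^{-t}$ in station $m$, and vanishes for all other tokens. With $\omega=0$ we obtain a source of $\max\{1,c_m\}$. With $\omega=-2$, after reflecting this coordinate, we obtain a source of $\max\{0,2-c_m\}$.

\emph{Step 4: part (iii).} Use one more pair of coordinate vectors $f_{m+1},f_{m+1}'$, include it in the sum defining $x^0$, and put $b=b_{m+1}=f_{m+1}+f'_{m+1}$. Add $f_{m+1}$ to $d_m$ before the inner products are prescribed, so that $\ip{s_{m+1}}{b}=1$. Replace token $2$ by a station \eqref{eq:station} built on the basic source of the signal $1$, with counter $c_{m+1}(t)=\max\{0,t-T_m\}$. Choose the parity of $M$ so that $\|d_0\|^2$ is even.

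Now $\ip{x^t}{b}=\mu_m(t)+2^{-t}(1+2c_{m+1}(t))$. This is positive and bounded, and it agrees with \eqref{eq:read} for $t\le T_m$. So Step 2 shows that the traveller does not attend to itself for $t\le T_m$. It also shows that \eqref{eq:traveller} and the ranking of the stations remain valid up to the first layer at which it does. In particular, the traveller is not a leader if $T_m=\infty$.

If $T_m<\infty$, then for $t>T_m$ formula \eqref{eq:traveller} reads
\[
x^t=s_{m+1}+2^{-t}w,\qquad w=-\sum_{j=0}^m2^{T_j}d_j+\sum_{j=1}^{m+1}c_j(t)\,b_j .
\]
The advantage of station $m+1$ over the traveller itself is $4^{-t}$ times
\begin{equation}\label{eq:parity}
2^t\ip{s_{m+1}}{b-w}+\ip{w}{b}-\|w\|^2 .
\end{equation}
Since $w-tb$ is constant, \eqref{eq:parity} is negative for large $t$. It is never zero. Indeed, modulo $2$ in the ring of rationals with odd denominators, we have $w\equiv d_0+\sum_jc_jb_j$. Hence $\|w\|^2\equiv\|d_0\|^2\equiv0$ and $\ip{w}{b}\equiv\ip{d_0}{b}\equiv1$, so \eqref{eq:parity} is odd. At the first layer where it is negative, the traveller attends to itself alone.
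\end{proof}

\subsection{Arithmetic with relays}
We use the following result of Prunescu, Sauras-Altuzarra and Shunia \cite{PSS}: \emph{every elementary function $\N^k\to\N$ is obtained by composition from constants, projections, $x+y$, $x\bmod y$ and $2^x$}, where $x\bmod0=x$. It sharpens a theorem of Marchenkov \cite{Mar}, whose basis also contains squaring; note that $x^2=2^{x+x}\bmod(2^x+x)$.

For $N\ge1$, put $a=1/(2N-1)$, $\tau_1=N$ and $\tau_{k+1}=\tau_k+2^{\tau_k}+1$. We say that a function $F=F(N)$ with values in $\N$ is \emph{available at level $\ell$} if there are integer matrices $Z_0,Z_1$ such that, for every $N$, the trajectory from $Z_0+aZ_1$ is a source of an integer-valued signal that equals $F+1$ for all $t\ge\tau_\ell$.

\begin{lemma}\label{lem:arith}
Let $f:\N^2\to\N$ be elementary. For every $r\ge1$, the function $f(2^N,2^{\tau_r})$ is available at level $r+O_f(1)$, with matrices computable in time polynomial in $r$.
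\end{lemma}
\begin{proof}
Each relay below begins with a \emph{clock} of $\ell$ stages. Here $\ell$ is the maximum of $r$ and the levels of the sources that the relay uses. The first stage has signal $a$ and threshold $0$. Stage $k$, for $2\le k\le\ell$, has signal $1$ and threshold $2^{T_{k-1}}$. (We abbreviate $2^{\min\{t,T_j\}}$ to $2^{T_j}$ in thresholds.) Thus $T_k=\tau_k$, and all signals are constant once the clock has finished.

The first stage meets the admissibility bound, since for $t\le N$,
\[
|g_1(t)|=\frac{|2N-1-2t|}{2(2N-1)}\quad\text{and}\quad 2N-1\le(2t+1)\,|2N-1-2t|.
\]
Its counter appears in no threshold, and all other counters are integers. Hence $|g_k|\ge\frac12$ for $k\ge2$, and we need only make sure that thresholds are nonnegative at all times.

We use two building blocks after the clock.
\begin{itemize}
\item To \emph{load} an available $F$, run two stages with threshold $0$: the first with the signal of $F$, the second with signal $1$. Each lasts one layer, and their counters stop at $F+1$ and $1$. The difference $[F]$ of the two counters is always nonnegative and ends at $F$.
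\item To \emph{emit} a threshold $\Theta$, run a last stage with signal $1$ and that threshold. Its counter stops at the final value of $\Theta$ plus one. By Proposition~\ref{prop:relay}(ii), the final value of $\Theta$ is available.
\end{itemize}
Emitting $0$, $2^{T_1}$ and $2^{T_r}$ shows that $0$, $2^N$ and $2^{\tau_r}$ are available. Now let $F$ and $G$ be available.

\emph{Sum and predecessor.} Load both and emit $[F]+[G]$ to obtain $F+G$. If $F\ge1$ for all $N$, then subtracting the second loading counter twice, instead of once, gives $F-1$.

\emph{Remainder.} Load both, and let $c$ be the counter that stops at $G+1$. Run a stage with the signal of $G$ and threshold $[F]$. Its counter $c'$ stops at the least multiple of $G+1$ that exceeds $F$. The threshold $[F]+c-c'$ is always nonnegative, and emitting it gives $F\bmod(G+1)$. Combined with the predecessor, this gives $F\bmod G$ whenever $G\ge1$ for all $N$.

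\emph{Exponential.} Load $F$. This ends at layer $T=\tau_\ell+2$, and $F+1\le T$ by the definition of a source. A further stage with signal $1$ and threshold $[F]$ ends at layer $T'=T+F+1$. Two relays that begin in this way can emit $2^{T'}$ and $2\cdot2^T$. Then
\[
2^F=2^{T'}\bmod(2^{T+1}-1).
\]

\emph{Zero modulus.} The function
\[
G'=G+\big(2^F\bmod2^{F+(2^G\bmod2)}\big)
\]
is available by the above. It equals $G$ if $G\ge1$ and $2^F$ if $G=0$. So $G'\ge1$, and $F\bmod G=F\bmod G'$ is available in general.

Each of these relays finishes by layer $\tau_{\ell+3}$. By the quoted theorem, $f(2^N,2^{\tau_r})$ is obtained with $O_f(1)$ relays, each with $r+O_f(1)$ stages. The running time follows from Proposition~\ref{prop:relay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
For the upper bounds, simulate \eqref{eq:model} in exact arithmetic for the number of layers given by Theorem~\ref{thm:upper}(ii). The leaders are then the members of $\cL_t$. By Lemma~\ref{lem:centres}, the limits are the centres \eqref{eq:centres}. The running time is a tower whose height is elementary in the input length, so both questions belong to \textsc{Tower}. For inputs $U+NV$, the number $n$ is fixed and $R=O(N)$, so the running time is elementary.

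For the lower bounds, let $f:\N^2\to\{0,1\}$ be elementary, and let $F=f(2^N,2^{\tau_r})$. It is available by Lemma~\ref{lem:arith}. Load $F$ and emit $[F]$, but use the second source in Proposition~\ref{prop:relay}(ii). Its signal is integer-valued, and it equals $1-F$ from layer $\tau_\ell$ on, where $\ell=r+O_f(1)$. Form a last relay from a clock of $\ell$ stages, followed by one stage with this signal and threshold $0$. That stage ends if and only if $F=0$. Parts (iii) and (i) of Proposition~\ref{prop:relay} give inputs $Z_0+aZ_1$ for which the answer to (Q1), respectively (Q2), is yes exactly when $F=0$. Multiplying by $2N-1$ gives the integer input
\[
U+NV,\qquad U=Z_1-Z_0,\quad V=2Z_0 .
\]

For (i), take $r=1$, and let $f(u,v)=0$ exactly when $u=2^N$ for some $N\in\Omega$.

For (ii), let $f(u,v)=0$ exactly when $u=2^N$ and the Turing machine with code $N$ accepts the empty word within $v$ steps. This function is elementary. Consider a problem decided by a machine in time $\tow(p(\ell))$, where $p$ is elementary. Given an instance of length $\ell$, let $N$ be the code of this machine with the instance built in, and take $r=p(\ell)+1$. Since $2^{\tau_r}\ge\tow(r)$, the answer for $U+NV$ is yes exactly when the instance is accepted. The reduction takes elementary time.
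\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}
We have shown that the worst-case depth at which the last leader emerges is a tower of exponentials. For identity weights, predicting the clusters by any other method is also non-elementary. Both effects originate at the cluster points that are not leaders, where a tied token can accumulate an exponentially small drift for an exponentially long time. Three problems remain open.

\subsection*{Large step-sizes}
We have not proved Theorem~\ref{thm:upper} for $\alpha\ge3$. In that range, a token tied with itself and two others may approach its centre no faster than $q^{t/2}$, and the proof of Lemma~\ref{lem:nodrift} fails. We do not know whether the pattern can then change forever.

\subsection*{The height of the tower}
Our bounds place the height between about $n/4$ and $2^{O(n^3)}$. It would be interesting to find its order of growth, and to decide whether towers occur in the plane. The dimension grows in our proof of Theorem~\ref{thm:compute}(ii), so hardness in a fixed dimension is also open.

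\subsection*{Typical inputs}
The lower bounds rely on exact ties and exact arithmetic, and they are consistent with the fast clustering observed in \cite{AFZ}. For inputs without ties, Proposition~\ref{prop:noties} gives a depth that is linear in the number of digits and exponential in the number of tokens. We do not know whether this exponential is attained, or whether it can be replaced by a polynomial for random inputs.

\end{document}
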